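# Parallelizing Exploration-Exploitation Tradeoffs at Additive Cost under General Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a learner lose by starting experiments before earlier ones have finished? Reductions that apply to any sequential algorithm multiply its regret by a power of the number of pending experiments, and additive bounds have been found one feedback model at a time. We prove additive bounds for general feedback. Our setting has $n$ actions, $T$ rounds, bounded rewards, finitely many signals, and an environment and delays that are fixed in advance. Suppose the convex hull of the model class satisfies an information-ratio bound. We give an algorithm that keeps the associated sequential regret bound against an adversary and adds $O(\sqrt{(T+\tau)\log n})$, where $\tau$ is the total delay. Tuned for stochastic environments with at most $B$ pending experiments, it keeps the bound up to a constant factor and adds $O(B\log n)$. Delays are unknown, and results may return in any order. When rewards are observed, the existence of a sequential algorithm is enough: an adversarial regret bound $cT^a$, valid at every horizon with $c\ge1$ and $a\ge 1/2$, becomes $O(cT^a\log(nT)+\sqrt{\tau\log n})$ under delay. We derive consequences for asynchronous Thompson sampling, kernel bandits, convex bandits and partial monitoring.

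**Keywords:** delayed feedback, batch, information ratio, Thompson sampling, regret bound

## 1. Introduction

A learner that runs experiments in parallel has two handicaps. Each experiment reveals only part of what it needs to know, and each is chosen without the results of those still running. If the two costs multiply, hard exploration problems gain little from parallelism. If they add, hard problems can absorb the most parallelism.

Desautels et al. (2014) studied this question for Gaussian process (GP) rewards. Their regret bound is the sequential one times $e^C$, where $C$ bounds the conditional mutual information between pending observations and any single function value. An initialization phase keeps $C$ small. The argument depends on a special property of GPs: posterior variances can be computed before the observations arrive.

We show that pending information governs the cost of parallelism well beyond the Gaussian case, provided it is measured about the *optimal action*. It then enters the regret additively. Its total is also small without initialization, since there are only $\log n$ nats to learn and each is missed by at most $B-1$ running experiments. Our contributions are the following.

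- We prove an inequality for exploration based on an outdated belief (Proposition 1).
- We turn it into an algorithm, P-ExO. On a convex class, with environment and delays fixed in advance, every information-ratio bound in the sense of Section 3.3 extends to delayed feedback at additive cost. This holds in adversarial, stochastic and Bayesian environments (Theorem 2).
- When rewards are observed, we replace the information ratio by the regret of an arbitrary sequential algorithm. The price is one logarithmic factor, for bounds that grow at least like $\sqrt T$ (Theorem 3).
- We apply these results to four problems (Section 5). We also show that convexity is needed and that the delay terms are nearly optimal in the worst case (Section 6).

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 presents the algorithm and main theorems. Longer proofs are in the appendices.

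## 2. Related Work

### 2.1 The Information Ratio

Russo and Van Roy (2016) bound Bayesian regret by comparing the regret of a round with the information it provides about the optimal action. Exploration by optimization turns such comparisons into adversarial guarantees (Lattimore and Szepesvári, 2020b; Lattimore and György, 2021; Foster et al., 2022). Our update step adapts that method, in the logarithmic form of Xu and Zeevi (2023). Conversely, lower bounds through the decision-estimation coefficient show that small regret forces such a comparison to hold (Foster et al., 2022, 2023; Chen et al., 2024). Appendix B is a self-contained variant of those arguments. These works assume immediate feedback.

### 2.2 Bayesian Optimization

Desautels et al. (2014) parallelize the GP-UCB algorithm of Srinivas et al. (2010). Kandasamy et al. (2018) treat parallel Thompson sampling similarly, with either a multiplicative penalty or an initialization phase. Takeno and Iwazaki (2026) remove both for a variance-inflated sampler and rewards of bounded RKHS norm. Their additive term is $\tilde O(B^{1+d/(2\nu)})$ for Matérn kernels. Elimination methods need very few batches on RKHS balls (Li and Scarlett, 2022), but rely on the linear structure of that class.

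### 2.3 Parallel and Delayed Selection

Running $B$ copies of a sequential algorithm turns regret $R(T)$ into about $B\,R(T/B)$ (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Separate analyses give additive bounds for:

- contextual bandits (Dudík et al., 2011);
- multi-armed bandits (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020; Wu and Wager, 2022);
- linear and combinatorial bandits (Ito et al., 2020; van der Hoeven et al., 2023; Schlisselberg et al., 2026);
- Markov decision processes (Kulkarni et al., 2026);
- convex bandits, with a $T^{3/4}$ leading term (Ryabchenko et al., 2026).

Our bookkeeping resembles Banker online mirror descent (Huang et al., 2023), in which the difficulty of exploration still multiplies the delay term. We know of no earlier additive bound that assumes only an information-ratio bound or a sequential regret bound.

## 3. Problem Setting and Background

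### 3.1 The Problem: Selection with Pending Feedback

The decision set $D$ has $n\ge2$ elements and the signal set $\mathcal Y$ is finite. A *model* $M$ consists of a mean reward $f_M:D\to[0,1]$ and a signal law $M(a)$ on $\mathcal Y$ for each action $a$. Models are mixed by averaging both parts. The learner knows a **convex** class $\mathcal M$ of models; any other class is replaced by its convex hull.

We say *rewards are observed* if $f_M(a)=\mathbb E_{y\sim M(a)}\rho(a,y)$ for a known function $\rho$ with values in $[0,1]$. A bounded real reward fits this setting after it is replaced by a random bit with the same rescaled mean.

Before play, the environment fixes models $M_1,\dots,M_T\in\mathcal M$ and integer delays $d_t\ge0$. In round $t$ the learner chooses $x_t$. A signal $y_t\sim M_t(x_t)$ returns, labeled with $t$, at the end of round $t+d_t$. We may assume $t+d_t\le T$. The regret is

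$$R_T=\max_{x\in D}\ \mathbb E\sum_{t=1}^T\big[f_{M_t}(x)-f_{M_t}(x_t)\big].$$

The environment is *stochastic* if all $M_t$ are equal. Define

$$b_t=|\{s\le t:s+d_s\ge t\}|,\qquad B=\max_t b_t,\qquad \tau=\sum_t d_t .$$

Thus $b_t$ counts the experiments running in round $t$, and $\sum_t b_t=T+\tau$. Batches of size $B$, constant delays, and $B$ asynchronous workers are special cases. Delays that depend on actions or signals, but have a known bound, are covered by holding every signal until that bound has elapsed.

### 3.2 Beliefs and Mutual Information

A *design* $w$ is a distribution on $D$, and $f(w)$ denotes $\sum_a w(a)f(a)$. A *belief* $\nu=(p,(M_x)_{x\in D})$ consists of a distribution $p$ on $D$, called its marginal, and models $M_x\in\mathcal M$. It describes a random comparator $X\sim p$ together with the model $M_X$. With $\bar M=\sum_x p(x)M_x$, put

$$r(\nu,w)=\sum_x p(x)\big[f_{M_x}(x)-f_{M_x}(w)\big],\qquad I(\nu,w)=\sum_{a,x}w(a)p(x)\,\mathrm{KL}\big(M_x(a)\,\|\,\bar M(a)\big).$$

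These are the expected regret of one experiment and its mutual information with $X$. The belief is *consistent* if $x$ maximizes $f_{M_x}$ whenever $p(x)>0$.

### 3.3 Informative Rules for Sequential Selection

Let $\epsilon\ge0$ and $\beta>0$. A rule $q\mapsto w(q)$ is *$(\epsilon,\beta)$-informative* if

$$r(\nu,w(q))\le\epsilon+\beta\,I(\nu,w(q))\quad\text{for every }q\text{ and every belief }\nu\text{ with marginal }q.\tag{1}$$

Without delay, (1) gives the standard regret bound $\epsilon T+\beta\log n$. The usual ratio bound $r^2\le\Gamma I$ implies (1) for every $\beta$, with $\epsilon=\Gamma/(4\beta)$. Thompson sampling is the rule $w(q)=q$.

We use the minimax theorem of Fan (1953): if a real function $F(u,v)$ is continuous and convex in $u$ on a compact convex set, and concave in $v$ on a convex set, then $\min_u\sup_vF=\sup_v\min_uF$. For a fixed marginal, $r-\beta I$ is linear in $w$ and concave in $(M_x)$. Hence **an informative rule exists as soon as every belief has some design with $r\le\epsilon+\beta I$.**

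## 4. The P-ExO Algorithm and Regret Bounds

### 4.1 P-ExO: An Overview

An experiment is designed for a marginal $q$, but the marginal has moved to $p$ by the time it returns. The rule $w(\cdot)$ may be discontinuous, and the conditional models $M_x$ may have changed arbitrarily. Nevertheless, the error in (1) is small, and it is not multiplied by $\beta$.

**Proposition 1** *Let $w(\cdot)$ be $(\epsilon,\beta)$-informative, let $\nu$ have marginal $p$, and let $w=w(q)$ for an arbitrary $q$. Then*

$$r(\nu,w)\le\epsilon+\beta I(\nu,w)+\|p-q\|_1.\tag{2}$$

*If $\nu$ is consistent, then for every $\lambda>1$, with $c_\lambda=\lambda^2/(\lambda-1)$,*

$$r(\nu,w)\le\lambda\epsilon+\lambda^2\beta I(\nu,w)+c_\lambda\,\mathrm{KL}(p\|q).\tag{3}$$

**Proof** Fix $\lambda\ge1$ and let $m=\min(q,\lambda p)$ pointwise. Define a belief $\nu'$ with marginal $q$ by

$$M'_x=\frac{m(x)}{q(x)}M_x+\Big(1-\frac{m(x)}{q(x)}\Big)\bar M,$$

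where $0/0=0$. Replacing the mean model of $\nu'$ by $\bar M$ in the definition of $I(\nu',w)$ can only increase it. Convexity of KL then gives

$$I(\nu',w)\le\sum_{a,x}w(a)\,m(x)\,\mathrm{KL}\big(M_x(a)\|\bar M(a)\big)\le\lambda I(\nu,w).$$

Put $g(x)=f_{M_x}(x)-f_{M_x}(w)\le1$. Since $f_{\bar M}(x)-f_{\bar M}(w)\ge-1$ and $q-m=(q-\lambda p)_+$, applying (1) to $\nu'$ yields

$$\sum mg\le\epsilon+\lambda\beta I(\nu,w)+\sum(q-\lambda p)_+ .\tag{4}$$

For $\lambda=1$ we have $r(\nu,w)=\sum pg\le\sum mg+\sum(p-q)_+$, which proves (2).

If $\nu$ is consistent, then $g\ge0$ on the support of $p$. Since $p\le\lambda m+(p-\lambda q)_+$, we get $r(\nu,w)\le\lambda\sum mg+\sum(p-\lambda q)_+$. For $\lambda>1$,

$$\frac{\lambda}{\lambda-1}(u-v)^2-(u^2-\lambda v^2)=\frac{(u-\lambda v)^2}{\lambda-1}\ge0 .$$

At each $x$, at most one of $p-\lambda q$ and $q-\lambda p$ is positive. Therefore

$$\sum(p-\lambda q)_++\sum(q-\lambda p)_+\le\frac{\lambda}{\lambda-1}\sum(\sqrt p-\sqrt q)^2\le\frac{\lambda}{\lambda-1}\mathrm{KL}(p\|q).\tag{5}$$

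Combining these bounds with (4) proves (3). ■

Parallel Exploration by Optimization (P-ExO) uses this inequality without a prior. It keeps a current distribution $p$ with weight $\alpha$. Each pending round $s$ keeps the distribution $q_s$ for which it was designed, with a weight $\eta_s$ borrowed from $\alpha$. The weight $\alpha$ pays for the information term, and $\eta_s$ pays only for the mismatch. Running independent copies of a sequential algorithm would instead tie up weight $\beta$ in every pending round.

To *merge* $(q,\eta)$ means to set $p\leftarrow(\alpha p+\eta q)/(\alpha+\eta)$ and then $\alpha\leftarrow\alpha+\eta$. An *update table* $U$ assigns a strictly positive distribution $U(\cdot\mid a,y)$ on $D$ to each action and signal. Given $(p,\alpha,q,\eta)$ and $w=w(q)$, its loss on a pair $(x,M)$ is

$$\ell(U;x,M)=f_M(x)-f_M(w)+\alpha\log p(x)+\eta\log q(x)-(\alpha+\eta)\,\mathbb E_{a\sim w,\,y\sim M(a)}\log U(x\mid a,y).$$

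**Algorithm 1 (P-ExO)**

*Input:* a rule $w(\cdot)$, a weight $\alpha_0>0$, a set of admissible pairs $(x,M)$, and budgets $0=\theta_0<\theta_1\le\theta_2\le\cdots$ computed online.

Start with $p$ uniform and $\alpha=\alpha_0$. For $t=1,\dots,T$:

1. Merge $(\text{uniform},\ \theta_t-\theta_{t-1})$.
2. For each pending $s$ with $\eta_s>\theta_t/b_t$, merge $(q_s,\ \eta_s-\theta_t/b_t)$ and set $\eta_s=\theta_t/b_t$.
3. Set $q_t=p$, $\eta_t=\theta_t/b_t$ and $\alpha\leftarrow\alpha-\eta_t$. Draw $x_t\sim w(q_t)$.
4. For each round $s$ that now returns, in increasing order, form $\ell$ from $(p,\alpha,q_s,\eta_s)$. Choose $U$ to minimize, within $1/T$, the supremum of $\ell(U;x,M)$ over admissible pairs. Set $p=U(\cdot\mid x_s,y_s)$ and $\alpha\leftarrow\alpha+\eta_s$.

Step 4 is a convex problem in $n^2|\mathcal Y|$ variables. We make no efficiency claim when $D$ is exponentially large.

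### 4.2 General Regret Bound

**Theorem 2** *In the setting of Section 3.1, let $w(\cdot)$ be $(\epsilon,\beta)$-informative and let $\lambda>1$.*

*Case 1 (adversarial). Run P-ExO with all pairs admissible, $\alpha_0=\beta$ and $\theta_t=\sqrt{2(b_1+\dots+b_t)/\log n}$. Then*

$$R_T\le\epsilon T+\beta\log n+\sqrt{8(T+\tau)\log n}+1 .$$

*Case 2 (stochastic). Run P-ExO with $(x,M)$ admissible when $x$ maximizes $f_M$, with $\alpha_0=\lambda^2\beta$ and $\theta_t=c_\lambda\max_{s\le t}b_s$. In every stochastic environment,*

$$R_T\le\lambda\epsilon T+\lambda^2\beta\log n+c_\lambda B\log n+1 .$$

*Case 3 (Bayesian). Let one model $M$ be drawn from a known prior on $\mathcal M$, and let $X$ maximize $f_M$, with ties broken in a fixed order. Draw $x_t\sim w(q_t)$, where $q_t$ is the posterior of $X$ given the returned results. Then, with $H$ denoting entropy,*

$$\mathbb E R_T\le\lambda\epsilon T+\lambda^2\beta H(X)+c_\lambda(B-1)H(X).$$

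**Proof** See Appendix A. ■

None of the three policies knows $B$ or $\tau$ in advance. The delay terms do not involve $\epsilon$ or $\beta$, so they do not depend on how hard the problem is to explore.

### 4.3 From Any Sequential Algorithm to a Parallel One

**Theorem 3** *In the setting of Section 3.1, suppose rewards are observed and let $\Gamma\ge1$. Suppose that, for each horizon $S\le T$, some policy with immediate feedback has regret at most $\sqrt{\Gamma S}$ in every stochastic environment from $\mathcal M$. Then, for a universal constant $C$ and a suitable rule, P-ExO tuned as in Case 1 satisfies*

$$R_T\le C\sqrt{\Gamma T}\log(nT)+\sqrt{8\tau\log n}$$

*in every environment. Tuned as in Case 2 with $\lambda=2$, it satisfies*

$$R_T\le C\sqrt{\Gamma T}\log(nT)+4B\log n$$

*in every stochastic environment.*

**Proof** See Appendix B. ■

A sequential bound $cS^a$ with $c\ge1$ and $a\ge1/2$ meets the hypothesis with $\sqrt{\Gamma T}=cT^a$. An adversarial guarantee over any class also applies to independent draws from a mixture of its models. It therefore supplies the hypothesis on the convex hull. So for adversarial problems, convexity is no restriction.

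## 5. Corollary Regret Bounds

Proofs not given here are in Appendix C.

### 5.1 Thompson Sampling

**Corollary 4** *Suppose $r(\nu,q)^2\le\Gamma I(\nu,q)$ for every belief $\nu$, where $q$ is its marginal. In Case 3, for every prior and every $\lambda>1$, Thompson sampling from the returned results satisfies*

$$\mathbb ER_T\le\lambda^{3/2}\sqrt{\Gamma TH(X)}+c_\lambda(B-1)H(X).$$

This follows by optimizing $\beta$. Russo and Van Roy (2016) prove the ratio bound with $\Gamma=n/2$ for bandit feedback and $\Gamma=d/2$ for $d$-dimensional linear rewards; their proofs do not use consistency. When $B=o(\sqrt{\Gamma T/H(X)})$, even the leading constant of their regret bound survives.

### 5.2 Kernel Bandits

Let $k$ be any kernel on $D$ with $k(x,x)\le1$. Let $\gamma_T=\max_A\frac12\log\det(\mathbf I+K_A)$, where $A$ ranges over multisets of $T$ actions and $K_A$ is the kernel matrix.

**Corollary 5** *Let the delays be fixed in advance.*

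*(a) If $f\sim\mathcal{GP}(0,k)$ is observed with independent standard Gaussian noise, Thompson sampling from the returned results satisfies*

$$\mathbb ER_T\le24\sqrt{T\gamma_T\log n}+6(B-1)\log n\,\sqrt{\log(2nT)}+1 .$$

*(b) For any fixed sequence of reward functions of RKHS norm at most one, observed with independent zero-mean noise in $[-1,1]$, P-ExO achieves*

$$R_T=O\big(\sqrt{T(1+\gamma_T)\log n}+\sqrt{\tau\log n}\big).$$

Part (a) concerns the finite Bayesian setting of Desautels et al. (2014). It uses neither hallucinated observations nor initialization, and its delay term is the same for every kernel. Its rewards are unbounded, so we prove it by adapting Case 3.

### 5.3 Convex Bandits

**Corollary 6** *For any fixed sequence of concave, 1-Lipschitz rewards from the unit ball of $\mathbb R^d$ to $[0,1]$, with bandit feedback and fixed delays, P-ExO on a finite net achieves, for $T\ge2$,*

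$$R_T\le\mathrm{poly}(d,\log T)\sqrt T+O\big(\sqrt{d\,\tau\log T}\big).$$

Compared with Ryabchenko et al. (2026), the dependence on the horizon falls from $T^{3/4}$ to $\sqrt T$. Their algorithm is efficient and has a better dependence on $d$.

### 5.4 Partial Monitoring

In a finite partial monitoring game, an outcome from a finite set determines the reward and signal of each action. Rewards need not be observed.

**Corollary 7** *Fix a finite partial monitoring game whose minimax regret without delay is $\Theta(T^{2/3})$. With constant delay $B-1$, where $1\le B\le T$, its minimax regret is $\Theta(T^{2/3}+\sqrt{BT})$. The constants depend only on the game.*

Delays up to order $T^{1/3}$ thus leave the rate unchanged. Running independent copies gives only $B^{1/3}T^{2/3}$.

## 6. Limits of Parallelism

The adversarial delay term is necessary even under full information: constant delay forces regret $\Omega(\min\{T,\sqrt{BT\log n}\})$ (Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2019). For stochastic environments we use hidden-path constructions, a standard source of adaptivity gaps (see, e.g., Jiang et al., 2018).

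**Proposition 8** *Let $B,L\ge2$ and $T=BL$, and let actions be submitted in $L$ batches of size $B$.*

*(a) There is a convex class with observed rewards and $n=(2T)^L+1$ that meets the hypothesis of Theorem 3 with $\Gamma=O(L\log T)$. Every policy has $R_T\ge T/8$ in some stochastic environment from this class.*

*(b) There is a nonconvex class with observed rewards and $n=2T(L+1)$ whose sequential stochastic regret is at most $\sqrt{LS}$ at every horizon $S$. Every policy has $R_T\ge T/2$ in some stochastic environment from this class.*

**Proof** See Appendix D. ■

In (a), $T/8=\Omega(B\log n/\log T)$, while the first term in Theorem 3 is $o(T)$ when $B\ge L^3$ grows. So the term $B\log n$ is tight up to a factor $\log T$. Part (b) with $B=L$ shows that a stochastic guarantee on a nonconvex class is not enough.

## 7. Conclusions

Information missed during an experiment controls the cost of parallelism in general feedback models, as it does for Gaussian processes. When that information is measured about the optimal action, its cost is additive. Our results assume that the environment and the delays do not react to pending actions, and Theorem 3 also assumes observed rewards. We do not know whether these assumptions can be removed, or whether the logarithmic factor on the sequential term of Theorem 3 is necessary.

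## Appendix A. Proof of Theorem 2

Order the rounds by return time, breaking ties by index. Generate $(x_s,y_s)$ from $q_s$, the model, and an independent random seed for round $s$. None of the policies uses a pending action. By induction, everything they compute before processing $s$ is a function of the pairs processed earlier, and does not involve the seed of $s$. Hence:

$$\text{given the models and all pairs processed before }s,\qquad x_s\sim w(q_s),\quad y_s\sim M_s(x_s).\tag{6}$$

### A.1 The Update Step

Call a belief *admissible* if $(x,M_x)$ is admissible for every $x$ in the support of its marginal.

**Lemma 9** *Take the admissible pairs of Case 1 or Case 2. Let $p$ and $q$ be strictly positive and let $w=w(q)$. Suppose every admissible belief $\nu$, with marginal $\tilde p$, satisfies*

$$r(\nu,w)\le e+\alpha I(\nu,w)+\eta\,\mathrm{KL}(\tilde p\|q).$$

*Then $\inf_U\sup_{(x,M)}\ell(U;x,M)\le e$, where the supremum is over admissible pairs.*

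**Proof** Fix $\kappa\in(0,1)$ and restrict $U$ to tables with all entries at least $\kappa/n$. This set is compact and convex, and $\ell$ is continuous and convex on it. By the minimax theorem, it suffices to answer each finitely supported mixture of admissible pairs.

The loss is affine in $M$, and for each $x$ the admissible models form a convex set. Averaging the models that share a label therefore turns the mixture into an admissible belief $\nu$, with some marginal $\tilde p$.

Let $U$ be $1-\kappa$ times the posterior of $X$ under $\nu$, plus $\kappa/n$. Then $\mathbb E\log U(X\mid a,y)\ge I(\nu,w)-H(\tilde p)+\log(1-\kappa)$. The expected loss is consequently at most

$$r(\nu,w)-(\alpha+\eta)I(\nu,w)-\alpha\,\mathrm{KL}(\tilde p\|p)-\eta\,\mathrm{KL}(\tilde p\|q)-(\alpha+\eta)\log(1-\kappa).$$

This is at most $e-(\alpha+\eta)\log(1-\kappa)$. Let $\kappa\to0$. ■

### A.2 Cases 1 and 2

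After Step 3 of round $t$, the weights sum to $\alpha_0+\theta_t$, and each of the $b_t$ pending weights is at most $\theta_t/b_t$. Thus $\alpha\ge\alpha_0$ throughout. When round $s$ returns, its weight is the deterministic number

$$\eta_s^*=\min_{s\le t\le s+d_s}\theta_t/b_t .$$

Fix a comparator $x$, taken to be optimal in Case 2, so that every $(x,M_s)$ is admissible. Consider the potential

$$\Phi=\alpha\log p(x)+\sum_{s\text{ pending}}\eta_s\log q_s(x).$$

It starts at $-\alpha_0\log n$ and is never positive. By concavity of the logarithm, Step 1 lowers it by at most $(\theta_t-\theta_{t-1})\log n$, and Step 2 does not lower it. Step 3 leaves it unchanged.

Suppose Lemma 9 applies to round $s$ with a constant $e_s$. By (6), processing $s$ changes $\Phi$ in conditional expectation by at least $f_{M_s}(x)-f_{M_s}(w(q_s))-e_s-1/T$. Summing all changes gives

$$R_T\le(\alpha_0+\theta_T)\log n+\sum_{s=1}^Te_s+1.\tag{7}$$

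In Case 2, admissible beliefs are consistent, $\alpha\ge\lambda^2\beta$ and $\eta_s^*\ge c_\lambda$. By (3) we may take $e_s=\lambda\epsilon$. Since $\theta_T=c_\lambda B$, (7) is the claimed bound.

In Case 1, Pinsker's inequality gives $\|\tilde p-q\|_1\le\eta\,\mathrm{KL}(\tilde p\|q)+1/(2\eta)$. By (2) we may take $e_s=\epsilon+1/(2\eta_s^*)$. Since $b_t\le b_s+(t-s)$ for $t\ge s$, and the budgets are nondecreasing,

$$\frac1{\eta_s^*}\le\frac{b_s}{\theta_s}+\sum_{t=s+1}^{s+d_s}\frac1{\theta_t}.$$

Summed over $s$, the last sum contains each $1/\theta_t$ exactly $b_t-1$ times. Using $\sum_t b_t/\sqrt{b_1+\dots+b_t}\le2\sqrt{T+\tau}$, we obtain

$$\sum_s\frac1{2\eta_s^*}\le\sum_t\frac{b_t}{\theta_t}\le\sqrt{2(T+\tau)\log n}.$$

The right side also equals $\theta_T\log n$. Substituting in (7) proves Case 1. ■

### A.3 Case 3

Let $\mathcal G_j$ be generated by the first $j$ returned pairs, and let $p_j$ be the posterior of $X$ given $\mathcal G_j$. Put $\delta_j=H(X\mid\mathcal G_{j-1})-H(X\mid\mathcal G_j)\ge0$, so that $\sum_j\delta_j\le H(X)$.

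Suppose round $s$ is the $j$th to return and was started after $i\le j-1$ returns. Then $q_s=p_i$. Let $\nu$ have marginal $p_{j-1}$ and models $M_x=\mathbb E[M\mid X=x,\mathcal G_{j-1}]$. These models lie in $\mathcal M$, which is a finite-dimensional convex set, and $\nu$ is consistent. By (6), the conditional regret of round $s$ is $r(\nu,w(q_s))$, and

$$\mathbb E\,I(\nu,w(q_s))=\delta_j,\qquad \mathbb E\,\mathrm{KL}(p_{j-1}\|p_i)=\delta_{i+1}+\dots+\delta_{j-1}.$$

A given $\delta_k$ appears in the last sum once for each round that starts before the $k$th return and returns after it. There are at most $B-1$ such rounds. Hence

$$\sum_s\mathbb E\,I(\nu,w(q_s))\le H(X),\qquad\sum_s\mathbb E\,\mathrm{KL}(p_{j-1}\|q_s)\le(B-1)H(X).\tag{8}$$

Summing (3) over the rounds proves Case 3. ■

## Appendix B. Proof of Theorem 3

Fix a belief $\nu=(p,(M_x))$ with mean model $\bar M$. Write $\bar f=f_{\bar M}$, and let a star denote the maximum over $D$. For $M\in\mathcal M$, define

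$$h_M(a)=1-\sum_y\sqrt{M(a)(y)\,\bar M(a)(y)} .$$

The standard Hellinger inequalities state that $2h_M(a)\le\mathrm{KL}(M(a)\|\bar M(a))$ and that the total variation distance is at most $\sqrt{2h_M(a)}$. Since rewards are observed,

$$|f_M(a)-\bar f(a)|\le\sqrt{2h_M(a)}.\tag{9}$$

Let $\hat w$ be the empirical action distribution of the assumed policy for horizon $S$, and let $w_S$ be its expectation under $\bar M$. With $u=\sqrt{\Gamma/S}$, the hypothesis gives $\bar f^*-\bar f(w_S)\le u$.

**Lemma 10** *If $S\,h_M(w_S)\le1/128$, then $f_M^*\le\bar f^*+5u$.*

**Proof** Halt the policy, before it sees the signal, if it proposes an action that would take $\sum_ih_M(x_i)$ above $1/32$. Let $P$ and $\bar P$ be the laws of the resulting transcript under $M$ and $\bar M$.

If signals were drawn with probabilities $\sqrt{M(a)(y)\bar M(a)(y)}/(1-h_M(a))$, the transcript would have law $\sqrt{P\bar P}/\prod_i(1-h_M(x_i))$. The product runs over completed experiments and is at least $31/32$. So $\sum\sqrt{P\bar P}\ge31/32$, and the total variation distance between $P$ and $\bar P$ is at most $1/4$.

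By Markov's inequality, halting has $\bar P$-probability at most $1/4$. The event that the policy finishes with $f_M^*-f_M(\hat w)>4u$ has $P$-probability at most $1/4$, and hence $\bar P$-probability at most $1/2$. Some transcript therefore avoids both events. For it, $h_M(\hat w)\le1/(32S)$. By (9) and Jensen's inequality,

$$f_M^*\le f_M(\hat w)+4u\le\bar f(\hat w)+\frac1{4\sqrt S}+4u\le\bar f^*+5u.\qquad■$$

Let $J=\lfloor\log_4T\rfloor$ and $u_j=2^{-j}\sqrt\Gamma$, and set

$$w=\sum_{j=0}^J\frac{2^j}{2^{J+1}-1}\,w_{4^j}.$$

The $j$th coefficient lies between $2^{j-J-1}$ and $2^{j-J}$. Thus $\bar f^*-\bar f(w)\le(J+1)u_J$.

Suppose $G=f_M^*-\bar f^*$ exceeds $5u_J$, and let $j$ be the least index with $G>5u_j$. Since $G\le1\le u_0$, we have $j\ge1$ and $G\le10u_j$. Lemma 10 gives $h_M(w_{4^j})>4^{-j}/128$, so $h_M(w)\ge2^{-j-J}/256$. Therefore every $M\in\mathcal M$ satisfies

$$f_M^*-\bar f^*\le5u_J+2560\sqrt{\Gamma T}\,h_M(w).$$

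Now $r(\nu,w)\le\sum_xp(x)f_{M_x}^*-\bar f(w)$ and $u_J\le2\sqrt{\Gamma/T}$. Averaging over $M=M_x$ gives

$$r(\nu,w)\le2(J+6)\sqrt{\Gamma/T}+1280\sqrt{\Gamma T}\,I(\nu,w).$$

By Section 3.3, there is an informative rule with these two constants. Cases 1 and 2 of Theorem 2, with $c_2=4$, complete the proof. ■

## Appendix C. Proofs of the Corollaries

### C.1 Kernel Bandits

Let $\phi$ be a feature map for $k$. For a design $q$, define

$$C_q=\sum_aq(a)\phi(a)\phi(a)^\top,\qquad s(x)^2=\phi(x)^\top(C_q+\mathbf I/T)^{-1}\phi(x),\qquad N(h)^2=\sum_aq(a)h(a)^2+\frac{\|h\|_k^2}T .$$

We claim that

$$|h(x)|\le s(x)N(h),\qquad\sum_xq(x)s(x)^2\le3\gamma_T.\tag{10}$$

The first bound is Cauchy–Schwarz. For the second, draw $a_1,\dots,a_T$ independently from $q$ and put $V_t=\mathbf I+\sum_{i\le t}\phi(a_i)\phi(a_i)^\top$. Operator convexity of the inverse gives $(\mathbf I+TC_q)^{-1}\preceq\mathbb EV_T^{-1}\preceq\mathbb EV_{t-1}^{-1}$ for each $t\le T$. Since $v\le\log(1+v)/\log2$ on $[0,1]$,

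$$\sum_xq(x)s(x)^2\le\mathbb E\sum_{t=1}^T\phi(a_t)^\top V_{t-1}^{-1}\phi(a_t)\le\frac{\mathbb E\log\det V_T}{\log2}\le3\gamma_T .$$

**Part (b).** Convert an observation of the reward function $g$ into a bit with mean $f=(2+g)/4$. For a belief with marginal $q$, the functions $h_x=f_{M_x}-f_{\bar M}$ have RKHS norm at most one. By (10), Cauchy–Schwarz and Pinsker's inequality,

$$r(\nu,q)=\sum_xq(x)h_x(x)\le\sqrt{3\gamma_T\big(I(\nu,q)/2+1/T\big)}\le\frac{3\gamma_T}{8\beta}+\frac{2\beta}T+\beta I(\nu,q).$$

Apply Case 1 with $\beta=\sqrt{T(1+\gamma_T)/\log n}$.

**Part (a).** The derivations of (6) and (8) do not use bounded rewards or finite signals. Condition on $\mathcal G_{j-1}$ as in Appendix A.3, and write $p=p_{j-1}$, $q=q_s$ and $I=I(\nu,q)$. By (6), the posterior of $f$ is Gaussian, with some mean $\mu$ and covariance at most that of the prior. Put

$$h_x=\mathbb E[f\mid X=x]-\mu,\qquad\Delta(x,a)=\mathbb E[f(x)-f(a)\mid X=x]\ge0,$$

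where expectations are under this posterior and $p(x)>0$.

The variational formula for KL shows that a law within divergence $\delta$ of a Gaussian has its mean within Mahalanobis distance $\sqrt{2\delta}$ of that Gaussian's mean. Applied to $f$, this gives $\|h_x\|_k^2\le2\log(1/p(x))$. Applied to the signal at $a$, whose variance is at most 2, it gives $h_x(a)^2\le4\,\mathrm{KL}(M_x(a)\|\bar M(a))$. Hence

$$Q:=\sum_xp(x)N(h_x)^2\le4I+\frac{2\log n}T .$$

Let $m=\min(p,2q)$. In the next sum the terms involving $\mu$ cancel by symmetry, so (10) and Cauchy–Schwarz give

$$\sum_{x,a}m(x)m(a)\Delta(x,a)\le\sum_{x,a}m(x)m(a)\big(s(x)+s(a)\big)N(h_x)\le2\sqrt{6\gamma_TQ}.$$

We have $p=m+(p-2q)_+$ and $q\le2m+(q-2p)_+$. Truncate $\Delta$ at $G=2\sqrt{2\log(2nT)}$ and use (5) with $\lambda=2$. The conditional regret of the round is then

$$\sum_{x,a}p(x)q(a)\Delta(x,a)\le4\sqrt{6\gamma_TQ}+2G\,\mathrm{KL}(p\|q)+\mathbb E\big(2\|f\|_\infty-G\big)_+ .$$

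The last term has prior expectation at most $4n\,e^{-G^2/8}/\sqrt{2\pi}\le1/T$. By (8), the expectations of $Q$ sum to at most $6\log n$, and those of the KL terms sum to at most $(B-1)\log n$. Cauchy–Schwarz over the rounds gives the claim. ■

### C.2 Convex Bandits

Let $D$ be a $T^{-2}$-net of the ball, with $\log n\le d\log(3T^2)$. Replace each observed reward by a bit with the same mean. The resulting class is convex and has observed rewards.

Stochastic convex bandits on the ball, with sub-Gaussian noise, admit expected regret $\mathrm{poly}(d,\log S)\sqrt S$ at horizon $S$ (Agarwal et al., 2013; Fokkema et al., 2024). Rounding such a policy's actions to $D$ changes each mean reward by at most $T^{-2}$, and each signal law by at most $T^{-2}$ in total variation. This adds at most 2 to the regret when $S\le T$. Theorem 3 therefore applies with $\Gamma=\mathrm{poly}(d,\log T)$. Rounding the comparator costs at most $1/T$. ■

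### C.3 Partial Monitoring

We use the classification of finite games (Bartók et al., 2014; Lattimore and Szepesvári, 2020a, Chapter 37). In a game of rate $T^{2/3}$, no action is optimal for all outcomes, and the game is globally observable. The latter provides a set $D_0\subseteq D$ that contains an optimal action for every outcome distribution. For $x,x'\in D_0$, it also provides a function $g$ such that, for all $M$,

$$f_M(x)-f_M(x')=\sum_a\mathbb E_{y\sim M(a)}\,g(a,y).$$

*Upper bound.* Given a belief, let $\bar x\in D_0$ be optimal for $\bar M$ and let $x'\in D_0$ be optimal for $M_x$. Then

$$f_{M_x}(x)-f_{M_x}(\bar x)\le(f_{M_x}-f_{\bar M})(x')-(f_{M_x}-f_{\bar M})(\bar x)\le C\sum_a\|M_x(a)-\bar M(a)\|_1,$$

where $C$ depends on the game. Let $w$ play uniformly with probability $\zeta=T^{-1/3}$, and play $\bar x$ otherwise. Pinsker's inequality gives

$$r(\nu,w)\le\zeta+C'\sqrt{I(\nu,w)/\zeta}\le O(T^{-1/3})+T^{2/3}I(\nu,w).$$

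Section 3.3 and Case 1 now give the upper bound, since $T+\tau\le BT$.

*Lower bound.* Delay cannot help, so the $T^{2/3}$ term remains. The full-support outcome distributions form a connected set, covered by the closed optimality regions of the distinct reward vectors. No single region covers it. So some full-support distribution makes two actions with different reward vectors both optimal.

Draw an independent outcome from this distribution for each block of $B$ rounds, and repeat it throughout the block. No signal from a block returns before the block ends, so the learner earns at most the common optimal mean. The reward difference of the two actions has mean zero and positive variance in each block. The better of the two in hindsight therefore exceeds that mean by $\Omega(B\sqrt{T/B})$ in expectation. ■

## Appendix D. Proof of Proposition 8

Let $W=2T$. Both constructions hide a string $z\in[W]^L$.

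**(a)** The actions are the strings in $[W]^L$ and one silent action with reward $3/4$. In model $z$, a string $a$ earns $\mathbf 1\{a=z\}$. Its signal is the prefix of $z$ up to and including the first disagreement with $a$, or all of $z$ if $a=z$. Let $\mathcal M$ be the convex hull of these models.

If no string has mixture weight above $3/4$, the silent action is optimal. Otherwise the heavy string can be found one symbol at a time. Play an extension of the known prefix $m=\lceil16\log T\rceil$ times and take a majority vote. By Hoeffding's inequality, some stage fails with probability at most $1/T$. Afterwards, run a two-armed bandit algorithm on the string found and the silent action. In either case the regret at horizon $S\le T$ is at most $\min(S,Lm)+O(\sqrt S)=O(\sqrt{LS\log T})$.

**(b)** The actions are the pairs $(j,i)$ with $0\le j\le L$ and $i\in[W]$. Put $z_0=1$. For $j<L$, action $(j,z_j)$ emits $z_{j+1}$. Action $(L,z_L)$ emits a special symbol and earns 1. All other actions are silent, and all other rewards are 0. Following the pointers has regret $\min(S,L)\le\sqrt{LS}$.

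**Lower bounds.** Draw $z$ uniformly. Call an action in batch $k$ *lucky* if, in (a), it agrees with $z$ in its first $k$ symbols, or if, in (b), it equals $(j,z_j)$ for some $j\ge k$.

Consider a modified run in which the signals of batch $k$ are cut to length $k$ in (a), and lucky actions are silent in (b). In this run, the actions of batch $k$ depend on $z$ only through $z_1,\dots,z_{k-1}$. Each is therefore lucky with probability at most $1/W$. The modified and true runs agree until the first lucky action, so with probability at least $1-T/W=1/2$ the true run has none.

The optimal action is lucky in every batch. Every other action has regret at least $1/4$ in (a) and exactly 1 in (b). The expected regrets are thus at least $T/8$ and $T/2$. ■
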